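# The Price of Choosing a Penalty Basis in Discrete Two-way Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ASP (adaptive shrinkage on penalty bases) fit learns three things from the data: a shrinkage matrix, a penalty basis, and the error variance. We find the cost of each in a complete \(p_1\times p_2\) layout with independent, homoscedastic Gaussian errors, where \(2\le p_1\le p_2\) and \(p=p_1p_2\). Regret is measured, in units of the error variance, against the best bi-monotone shrinkage estimator in the best of \(N\) bases. Suppose that an independent chi-squared variance estimator has \(\nu\) degrees of freedom. For the least favorable collection of bases, the minimax regret over all means and variances has exact order \(\min\{1,(\gamma+\log N)/p+1/\nu\}\). Here \(\gamma\) is explicit for every shape of layout and has order \(p^{1/2}(\log p)^{3/4}\) for square layouts. A weighted average of ASP fits attains this rate. The original ASP rule, which selects one basis, does not: with known variance its worst-case regret has exact order \(\min\{1,\gamma/p+(p^{-1}\log N)^{1/2}\}\). Upper bounds are proved for every finite collection of bases, every shrinkage class defined by order restrictions, and every variance estimator, with no bound on the means.

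*Keywords and phrases:* Estimated risk, minimax regret, bi-monotone shrinkage, annihilator matrix, aggregation, upright matching.

**1. Introduction.** The means of a large two-way layout can often be estimated well by expanding the data in a suitable orthonormal basis and shrinking the coefficients. In *Adaptively Denoising Discrete Two-way Layouts*, Beran (n.d.) generated such bases from pairs of annihilator matrices. His ASP estimator adapts in three ways:

- It estimates the error variance.
- Within each basis, it chooses the shrinkage matrix having smallest estimated risk.
- It selects the annihilator pair whose fit has smallest estimated risk.

The model is

\[
Y=M+\sigma G,\tag{1.1}
\]

where \(M\) is an arbitrary \(p_1\times p_2\) matrix and \(G\) has independent standard normal entries. Throughout, \(2\le p_1\le p_2\) and \(p=p_1p_2\). The loss is \(L(\hat M,M)=p^{-1}|\hat M-M|^2\), in the Frobenius norm, and \(R(\hat M)\) is its expectation. The *regret* of \(\hat M\) is its risk minus that of the best candidate estimator.

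Beran's main result, his Theorem 2.1, shows that the loss, risk and estimated risk of the ASP estimator approach the best candidate risk. It assumes that \(p^{-1}|M|^2\) is bounded. For one basis, its proof gives an error of order \(p_2^{-1/2}+E|\hat\sigma^2-\sigma^2|\). For \(N\) bases, it requires that \(N\) times this quantity tend to zero.

This paper finds the exact orders. Let \(\Lambda(x)=[\log(ex)]^{3/4}\) and

\[
\gamma=\begin{cases}p^{1/2}\Lambda(p_1^3/p_2)&\text{if }p_2\le p_1^3,\\ p_1p_2^{1/3}&\text{if }p_2>p_1^3.\end{cases}\tag{1.2}
\]

Consider bi-monotone shrinkage, a least favorable set of \(N\) bases, and an independent chi-squared variance estimator with \(\nu\) degrees of freedom. The minimax regret, divided by \(\sigma^2\), then has order

\[
\min\Big\{1,\ \frac{\gamma+\log N}{p}+\frac1\nu\Big\}.\tag{1.3}
\]

It is attained by keeping the first two steps of ASP and replacing selection by averaging. Selection can cost \((p^{-1}\log N)^{1/2}\), even when \(\sigma^2\) is known.

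These results are related to earlier work as follows:

a) *One basis.* Beran's theorem rests on the uniform approximation of risk in Beran and Dümbgen (1998). Beran and Dümbgen (2010) developed bi-monotone shrinkage further. Cavalier and Tsybakov (2001) and Ma, Foster and Stine (2015) treated monotone shrinkage along a single chain. The latter also showed that minimizing estimated risk there amounts to maximizing a marginal likelihood, an equivalence that we use for general orders. Tibshirani and Rosset (2019) treated one shrinkage constant, and Ghosh, Ignatiadis, Koehler and Lee (2025) gave regret bounds in terms of localized complexities.

b) *Several bases.* Our averaging rule is the Q-aggregation of Dai, Rigollet and Zhang (2012). Bellec (2018) analyzed it for finitely many affine estimators. The closest result to ours is that of Bellec and Yang (2020), who obtained a logarithmic price for several families of *totally ordered* linear smoothers. A bi-monotone class is not such a family, and the fits we average are nonlinear in the data. Bellec and Zhang (2021) studied selection among nonlinear estimators by estimated risk. The inferiority of selection to averaging is familiar for fixed dictionaries (Rigollet and Tsybakov (2012)). Here it is established for tensor-product penalty bases.

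c) *The rate \(\gamma\).* The powers of \(p_1\) and \(p_2\) in (1.2), and the staircases used to bound them from below, are familiar from isotonic regression (Deng and Zhang (2020)). The exponent \(3/4\) comes from the upright matching theorem quoted in Section 4.2.

**1.1. Examples.** In both examples the shrinkage is bi-monotone and the layout is replicated. Thus \(Y\) contains the cell averages and \(\nu\ge p\).

*Example 1: A square layout.* Let \(p_1=p_2=m\). Allow each row of each annihilator to be a difference of order 1, 2, 3 or 4, chosen separately, so that \(N\le16^m\). Beran's theorem requires \(N=o(m^{1/2})\). The averaged fit has regret \(O(\sigma^2m^{-1}(\log m)^{3/4})\) over this exponentially large class. No estimator has a smaller worst-case order even with one basis and known variance. One fit must be computed per basis, so the claim is statistical rather than computational.

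*Example 2: A long layout.* Let \(p_1\) be fixed and \(N=2\). The averaged fit has regret \(O(\sigma^2p^{-2/3})\). For a suitable pair of bases, ASP has worst-case regret of order \(\sigma^2p^{-1/2}\), even if it is given the true variance.

**1.2. Outline of the paper.** Section 2 defines the estimators and states the risk bounds. Section 3 bounds the complexity of particular shrinkage classes. Section 4 contains the proofs. The letters \(c,C\) denote positive absolute constants, and \(\asymp\) means equality up to such constants.

**2. Regret of ASP Estimators.**

**2.1. Penalty bases and order classes.** Let \(u_k=p_k^{-1/2}(1,\ldots,1)'\). An annihilator pair \(A=(A_1,A_2)\) satisfies \(A_ku_k=0\). Fix an orthogonal matrix \(U_k\) of eigenvectors of \(A_k'A_k\), arranged by increasing eigenvalue, with first column \(u_k\). Every orthogonal \(U_k\) with first column \(u_k\) arises in this way, from \(A_k=\mathrm{diag}(0,1,\ldots,p_k-1)U_k'\). Put

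\[
z=U_1'YU_2,\qquad \xi=U_1'MU_2,\qquad \hat M(f,A)=U_1(fz)U_2'.\tag{2.1}
\]

Here and below, arithmetic on the arrays \(f,z,\xi\) and their relatives is componentwise.

Let \(T\) be the set of cells other than \((1,1)\), and let \(\preceq\) be a reflexive, transitive relation on \(T\). The associated *order class* \(\mathcal F\) consists of all \(f\in[0,1]^p\) with \(f_{11}=1\) and \(f_i\ge f_j\) whenever \(i\preceq j\). A set \(S\subset T\) is a *lower set* if \(i\preceq j\in S\) implies \(i\in S\). Let \(\mathcal S\) be the family of lower sets.

For the *bi-monotone class* \(\mathcal F_{BM}\), the order has three mutually unrelated parts. The first row and the first column, without \((1,1)\), are chains. The remaining interaction block is ordered coordinatewise. Beran's bi-flat, flat × monotone and monotone score classes are also order classes.

With \(\eta\) standard normal on \(T\), define

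\[
\Gamma=\sup_{g\in\mathcal F}E\max_{f\in\mathcal F}\big[\langle\eta,f-g\rangle-\tfrac12|f-g|^2\big],\qquad K=\log\#\mathcal S,\qquad\kappa=\Gamma+K.\tag{2.2}
\]

The quantity \(\Gamma\) is an offset complexity of the kind used by Chatterjee (2014) and by Liang, Rakhlin and Sridharan (2015).

**2.2. Selecting and aggregating fits.** Let \(\hat\sigma^2\ge0\) be any variance estimator, possibly dependent on \(Y\). The estimated risk is

\[
\hat r(f,A)=\mathrm{ave}\big[\hat\sigma^2f^2+(1-f)^2(z^2-\hat\sigma^2)\big].\tag{2.3}
\]

Let \(\hat r_A\) be its minimum over \(\mathcal F\) and \(\hat M_A\) the corresponding fit. Given a class \(\mathcal A\) of \(N\) annihilator pairs, the ASP estimator \(\hat M_{ASP}\) is a fit \(\hat M_A\) with smallest \(\hat r_A\).

For a probability vector \(\pi\) on \(\mathcal A\), write \(\hat M_\pi=\sum_A\pi_A\hat M_A\). The *aggregated ASP estimator* is \(\hat M_Q=\hat M_{\hat\pi}\), where \(\hat\pi\) minimizes

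\[
\sum_A\pi_A\hat r_A-\frac1{2p}\sum_A\pi_A|\hat M_A-\hat M_\pi|^2.\tag{2.4}
\]

This is a convex quadratic program. When \(N=1\), the two estimators coincide.

**2.3. Risk bounds.** Let \(R^*=\min_{A\in\mathcal A,\,f\in\mathcal F}R(\hat M(f,A))\) and \(\delta=|\hat\sigma^2/\sigma^2-1|\).

**THEOREM 2.1.** *Assume (1.1). Let \(\mathcal F\) be an order class and let \(\#\mathcal A=N\). The following hold for every \(M\) and every \(\sigma^2>0\).*

*a) The aggregated ASP estimator satisfies*

\[
R(\hat M_Q)-R^*\le C\sigma^2\Big[\frac{\kappa+\log N}p+E\min\{\delta,\delta^2\}\Big].\tag{2.5}
\]

*b) If \(W\) is either the loss \(L(\hat M_{ASP},M)\) or the estimated risk \(\min_A\hat r_A\), then*

\[
E|W-R^*|\le C\sigma^2\Big[\frac\kappa p+\Big(\frac{\log 2N}p\Big)^{1/2}+E\delta\Big].\tag{2.6}
\]

**THEOREM 2.2.** *Assume (1.1), and let \(\mathcal F=\mathcal F_{BM}\) and \(N\ge1\).*

*a) Suppose that \(\nu\hat\sigma^2/\sigma^2\) is chi-squared with \(\nu\ge1\) degrees of freedom and is independent of \(Y\), or that \(\hat\sigma^2=\sigma^2\) and \(\nu=\infty\). With the infimum taken over all estimators based on \((Y,\hat\sigma^2)\),*

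\[
\sup_{\#\mathcal A\le N}\ \inf_{\hat M}\ \sup_{M,\sigma}\frac{R(\hat M)-R^*}{\sigma^2}\asymp\min\Big\{1,\frac{\gamma+\log N}p+\frac1\nu\Big\}.\tag{2.7}
\]

*The estimator \(\hat M_Q\) attains this order. The lower bound \(c(\gamma/p+1/\nu)\) holds for every nonempty \(\mathcal A\).*

*b) If \(\hat\sigma^2=\sigma^2\), then*

\[
\sup_{\#\mathcal A\le N}\ \sup_M\frac{R(\hat M_{ASP})-R^*}{\sigma^2}\asymp\min\Big\{1,\frac\gamma p+\Big(\frac{\log N}p\Big)^{1/2}\Big\}.\tag{2.8}
\]

For bi-monotone shrinkage, the asymptotic conclusions about the ASP estimator therefore hold uniformly over all means once \(\log N=o(p)\) and \(E\delta\to0\) uniformly. The condition on \(N\) cannot be weakened for any estimator without restricting \(\mathcal A\). A small error in \(\hat\sigma^2\) affects the risk of \(\hat M_Q\) only through its square.

The results have two limitations. First, the lower bounds involving \(N\) concern least favorable classes; a particular \(\mathcal A\) may be easier. Second, Beran's theorem allows tuning over any closed subset of \(\mathcal F_{BM}\), whereas we tune over order classes. The bi-monotone aggregated fit nevertheless satisfies (2.5) against the oracle of every such subset, including the penalized least squares class.

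A sharper uniform approximation of risk could not have given these rates. Take \(p_1=p_2=m\), \(N=1\) and \(\hat\sigma^2=\sigma^2\). Put \(\xi_{ij}^2=\sigma^2m\) when \(i+j=m+2\), and \(\xi_{ij}=0\) otherwise, so that \(\mathrm{ave}(\xi^2)\le\sigma^2\). A bi-monotone \(f\) can take arbitrary zero-one values on these \(m-1\) cells. Changing one value from 1 to 0 changes \(\hat r-R\) by \((z_{ij}^2-\xi_{ij}^2-\sigma^2)/p\). Hence \(E\max_f|\hat r-R|\ge c\sigma^2m^{-1/2}\), which is the order in Beran's proof.

**3. Complexity of Shrinkage Classes.** The next theorem makes the bounds of Theorem 2.1 explicit.

**THEOREM 3.1.** *a) For \(\mathcal F_{BM}\), \(\kappa\le C\gamma\).*

*b) If the order has three unrelated parts, and any two cells in the same part are comparable, then \(\kappa\le Cp^{1/3}\). This covers flat × monotone shrinkage.*

*c) For bi-flat shrinkage, in which \(f\) is constant on each of the three parts, \(\kappa\le C\).*

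Parts a, b and c correspond to two, one and no ordinal factors, respectively.

**4. Multiparametric Bounds.** Unless stated otherwise, \(\sigma=1\). Write \(s=\hat\sigma^2\), \(\epsilon=z-\xi\), \(n=p-1\) and \(x(S)=\sum_{i\in S}x_i\). The coefficient in cell \((1,1)\) is the same in every basis and is never shrunk. Its contribution cancels in (2.5) and is absorbed in (2.6), so we discard it in proving upper bounds. Unmarked sums run over \(T\).

We use four standard facts. First,

\[
\max_{j\le k}\log Ee^{\lambda Z_j}\le b\quad\Longrightarrow\quad E\max_{j\le k}Z_j\le(b+\log k)/\lambda\qquad(\lambda>0).\tag{4.1}
\]

Second, let \(Q\) be symmetric with \(|\lambda|\,\|Q\|\le1/4\), where \(\|\cdot\|\) is the operator norm. Diagonalization gives

\[
\log E\exp[\lambda(\epsilon'Q\epsilon-\mathrm{tr}\,Q+b'\epsilon)]\le\lambda^2(2|Q|^2+|b|^2).\tag{4.2}
\]

Third, let \(\bar x\) be the least squares projection of \(x\) on the nonincreasing functions on \(T\). Then (Robertson, Wright and Dykstra (1988), Chapter 1)

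\[
x(S)\le\bar x(S)\ \text{ for }S\in\mathcal S,\quad\text{with equality for }S=\{\bar x>t\},\ t\in\mathbb R.\tag{4.3}
\]

Thus \(\{\bar x>t\}\) maximizes \((x-t)(S)\). Also \(\langle x,h\rangle\ge\langle\bar x,h\rangle\) for nondecreasing \(h\), and equality holds whenever \(h\) is a function of \(\bar x\).

Fourth, if two Gaussian vectors have the same means, and every coordinate difference of the second has at least the variance of the corresponding difference of the first, then the second has the larger expected maximum. This is the Sudakov–Fernique inequality in the form of Vitale (2000) and Chatterjee (2005).

For \(g\in\mathcal F\) and \(0<u<1\), put \(d_u(S)=\sum_{i\in S\triangle\{g>u\}}|g_i-u|\). Then

\[
\langle\eta,f-g\rangle-\tfrac\lambda2|f-g|^2=\int_0^1\big[\eta(\{f>u\})-\eta(\{g>u\})-\lambda d_u(\{f>u\})\big]du.
\]

By (4.3), the projection of \(g+\eta/\lambda\), truncated to \([0,1]\), maximizes the integrand for all \(u\) at once. Hence, for \(0<\lambda\le1\),

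\[
\int_0^1E\max_S[\eta(S)-\lambda d_u(S)]\,du=E\max_f\big[\langle\eta,f-g\rangle-\tfrac\lambda2|f-g|^2\big]\le\Gamma/\lambda.\tag{4.4}
\]

The last step follows by considering \(g+\lambda(f-g)\in\mathcal F\).

**4.1. Tracking the oracle.** Fix one basis. The array \(h=1-f\) ranges over the nondecreasing functions from \(T\) to \([0,1]\). Put

\[
v=1+\xi^2,\qquad V=z^2-v=2\xi\epsilon+\epsilon^2-1,\qquad X=z\epsilon-1=\xi\epsilon+\epsilon^2-1.
\]

The unnormalized risk, estimated risk and loss are

\[
\begin{aligned}
\rho(h)&=n+\sum(vh^2-2h),\qquad\hat\rho(h)=ns+\sum(z^2h^2-2sh),\\
\ell(h)&=|\epsilon-hz|^2=|\epsilon|^2-ns+\hat\rho(h)+2(s-1)\sum h-2\langle X,h\rangle.
\end{aligned}\tag{4.5}
\]

Let \(\theta\ge1\) and \(\hat\theta\) be the projections of \(v\) and \(z^2\). By (4.3) and pointwise minimization, \(h^*=1/\theta\) minimizes \(\rho\), and \(\hat h=\min\{1,s/\hat\theta\}\) minimizes \(\hat\rho\). For \(s>0\), the same argument shows that \(\hat h\) minimizes \(\sum(z^2h-s\log h)\). Moreover,

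\[
\sum vh^{*2}=\sum h^*\le n,\qquad|\hat hz|^2=\sum\hat\theta\hat h^2\le ns.\tag{4.6}
\]

For \(t\ge1\), let \(S_t(h)=\{h<1/t\}\) and \(S_t=S_t(h^*)=\{\theta>t\}\). By (4.3),

\[
P_t(S):=(v-t)(S_t)-(v-t)(S)\ge\sum_{i\in S\triangle S_t}|\theta_i-t|.\tag{4.7}
\]

For positive \(h\), define

\[
\Pi(h)=\int_1^\infty P_t(S_t(h))\,\frac{dt}{t^2}=\sum\Big[v(h-h^*)-\log\frac h{h^*}\Big]\ge\sum\psi(h/h^*),\tag{4.8}
\]

where \(\psi(x)=x-1-\log x\). The inequality again uses (4.3). Since \(h^*\) minimizes the quadratic \(\rho\) over a convex set,

\[
\sum v(h-h^*)^2\le\rho(h)-\rho(h^*)=2\int_1^\infty P_t(S_t(h))\,\frac{dt}{t^3}\le2\Pi(h).\tag{4.9}
\]

Finally, for \(\alpha>0\), let

\[
\Phi_\alpha(x)=\int_1^\infty\max_S[x(S)-x(S_t)-\alpha P_t(S)]\,\frac{dt}{t^2}=\max_h[\langle x,h^*-h\rangle-\alpha\Pi(h)].\tag{4.10}
\]

The two expressions agree because the level sets of the projection of \(v+x/\alpha\) attain the inner maxima. These maxima are nonnegative, and \(\Phi_\alpha\) is convex.

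**LEMMA 4.1.** *Let \(\lambda=1/576\). For \(x\) equal to \(V\), \(X\) or \(-X\), and for every \(\xi\),*

\[
\log E\exp[\lambda\Phi_{1/2}(x)]\le C\kappa.
\]

*Proof. First step: replacing the noise.* We have \(x=\pm(\beta\xi\epsilon+\epsilon^2-1)\) with \(\beta\in\{1,2\}\). By Jensen's inequality, subtracting an independent copy increases the expectation of any convex function. The difference is distributed as \(\sqrt2\,a(\beta\xi+\sqrt2\,b)\), where \(a,b\) are independent standard normal arrays. Given \(b\), its coordinates are independent Gaussian with variances at most \(16\xi^2+8b^2\).

Add independent Gaussian noise to raise these variances to \(16(\xi^2+e)\), where \(e=(b^2+\tilde b^2)/2\) and \(\tilde b\) is another standard normal array. The \(e_i\) are independent standard exponentials. It suffices to bound the exponential moment for the resulting array, which is distributed as

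\[
y=4\xi\eta+\sqrt8\,\zeta.
\]

Here \(\zeta\) is independent of \(\eta\) and has independent coordinates with density \(\frac12\exp(-|t|)\).

*Second step: reduction to an expectation.* By Maurey (1991), the law of \(\omega=(\eta,\zeta)\) has property \((\tau)\) with cost

\[
\chi(\eta,\zeta)=\tfrac14|\eta|^2+\tfrac1{36}\sum\min\{\zeta^2,|\zeta|\}.
\]

That is, for nonnegative measurable \(\phi\),

\[
E\exp\Big(\inf_{\omega'}[\phi(\omega')+\chi(\omega-\omega')]\Big)\,E\exp(-\phi(\omega))\le1.
\]

Since \(|h-h^*|\le1\) in every cell, coordinatewise maximization and (4.9) give

\[
\lambda\langle y(\omega)-y(\omega'),h^*-h\rangle-\chi(\omega-\omega')\le72\lambda^2\sum v(h-h^*)^2\le\tfrac\lambda4\Pi(h).
\]

Hence \(\lambda\Phi_{1/2}(y(\omega))\le\lambda\Phi_{1/4}(y(\omega'))+\chi(\omega-\omega')\). Property \((\tau)\) and Jensen's inequality yield

\[
\log E\exp[\lambda\Phi_{1/2}(y)]\le\lambda E\Phi_{1/4}(y).
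\]

*Third step: removing the dependence on \(\xi\).* Lower sets are closed under union and intersection. The function \(P_t\) is nonnegative and modular, so

\[
(v-t)(S\triangle S')=P_t(S\cap S')-P_t(S\cup S')\le P_t(S)+P_t(S').
\]

Let \(Z=\max_{S,S'}(e-2)(S\triangle S')\ge0\). Since \(E\exp[(e_i-2)/2]<1\), (4.1) gives \(EZ\le4K\). Given \(e\), the variance of \(y(S)-y(S')\) is at most

\[
32v(S\triangle S')+16Z\le32t\,\#(S\triangle S')+32P_t(S)+32P_t(S')+16Z.
\]

Apply the Sudakov–Fernique inequality conditionally on \(e\), comparing \(y(S)\) with

\[
6\sqrt t\,\eta(S)+6P_t(S)^{1/2}a_S+3Z^{1/2}b_S,
\]

where \(\eta\) and all \(a_S,b_S\) are fresh independent standard normals. By (4.1), both \(E\max_S[6P_t(S)^{1/2}a_S-P_t(S)/8]\) and \(E\max_S3Z^{1/2}b_S\) are at most \(CK\). Consequently,

\[
E\max_S[y(S)-y(S_t)-\tfrac14P_t(S)]\le E\max_S[6\sqrt t\,\eta(S)-\tfrac18P_t(S)]+CK.
\]

Put \(g=1-\theta^{-1/2}\in\mathcal F\) and \(u=1-t^{-1/2}\). Then \(\{g>u\}=S_t\). Because \(\theta\ge1\), we have \(|\theta_i-t|\ge\sqrt t\,|g_i-u|\), and (4.7) gives \(P_t\ge\sqrt t\,d_u\). As \(du=\frac12t^{-3/2}dt\), it follows from (4.4) that

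\[
E\Phi_{1/4}(y)\le12\int_0^1E\max_S[\eta(S)-\tfrac1{48}d_u(S)]\,du+CK\le C\kappa.\qquad\square
\]

**LEMMA 4.2.** *Let \(\Omega=\Phi_{1/2}(V)+\Phi_{1/2}(X)+\Phi_{1/2}(-X)+n\delta^2\). If \(\delta\le1/8\), each of*

\[
|\langle X,\hat h-h^*\rangle|,\quad\delta\Big|\sum(\hat h-h^*)\Big|,\quad|(\hat h-h^*)z|^2,\quad|\hat\rho(\hat h)-\hat\rho(h^*)|,\quad|\ell(\hat h)-\ell(h^*)|
\]

*is at most \(C\Omega\).*

*Proof.* Since \(\hat h\) minimizes \(\sum(z^2h-s\log h)\),

\[
\Pi(\hat h)\le\langle V,h^*-\hat h\rangle+(s-1)\sum\log(\hat h/h^*).
\]

For \(\delta\le1/8\), maximization over \(x>0\) shows that \((s-1)\log x\le\psi(x)/4+4\delta^2\). With (4.8) and (4.10), this gives

\[
\Pi(\hat h)\le4\Phi_{1/2}(V)+16n\delta^2.
\]

The first bound now follows from (4.10). The second follows from (4.9) and \(\delta|\sum(\hat h-h^*)|\le n\delta^2+|\hat h-h^*|^2\).

Because \(\hat h\) also minimizes the quadratic \(\hat\rho\) over a convex set, and \(\rho(\hat h)\ge\rho(h^*)\),

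\[
|(\hat h-h^*)z|^2\le\hat\rho(h^*)-\hat\rho(\hat h)\le\langle V,h^{*2}-\hat h^2\rangle+2\delta\Big|\sum(\hat h-h^*)\Big|.
\]

The inner product equals \(2\int_1^\infty[V(S_t(\hat h))-V(S_t)]t^{-3}dt\), which is at most \(2\Phi_{1/2}(V)+\Pi(\hat h)\). This proves the third and fourth bounds. The fifth follows from (4.5). \(\square\)

**PROOF OF THEOREM 2.1.** Attach a subscript \(A\) to quantities computed in basis \(A\). Write \(\Delta=\min\{\delta,\delta^2\}\) and \(\Omega^+=\max_A\Omega_A\). Lemma 4.1 and (4.1) give

\[
E[\Omega^+1(\delta\le1/8)]\le C(\kappa+\log N+nE\Delta).
\]

By (4.6), the unnormalized loss of every \(\hat M_\pi\) is at most \(2|\epsilon|^2+2ns\). Also \(|\hat\rho_A(\hat h_A)|\le ns\) and \(\rho_A(h_A^*)\le n\). When \(\delta>1/8\), all these quantities are at most \(Cn\Delta+2(|\epsilon|^2-2n)_+\). By (4.2), \(E(|\epsilon|^2-2n)_+\le C\). This event therefore contributes an admissible amount to both bounds, and we assume from now on that \(\delta\le1/8\).

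*Part a.* Regard the centered data as a vector \(y=m+\epsilon\) in \(\mathbb R^n\). Let \(H_A\) and \(H_A^*\) be the symmetric operators that multiply the coefficients in basis \(A\) by \(\hat h_A\) and \(h_A^*\). Put \(r_A=H_Ay\) and \(r_\pi=\sum_A\pi_Ar_A\). Up to an additive constant, \(p\) times (2.4) equals

\[
J(\pi)=|r_\pi|^2-2s\sum_A\pi_A\mathrm{tr}H_A+\tfrac12\sum_A\pi_A|r_A-r_\pi|^2.
\]

This is \(\frac12|r_\pi|^2\) plus a linear function of \(\pi\). Let \(B\) be a basis attaining \(R^*\). The value of \(J\) at the vertex \(B\) exceeds \(J(\hat\pi)\) by at least \(\frac12|r_B-r_{\hat\pi}|^2\). Using

\[
\sum_A\pi_A|r_A-r_\pi|^2+|r_\pi-r_B|^2=\sum_A\pi_A|r_A-r_B|^2,
\]

we obtain the basic inequality of Q-aggregation:

\[
|\epsilon-r_{\hat\pi}|^2-|\epsilon-r_B|^2\le\max_A\big[2\langle\epsilon,r_B-r_A\rangle-2s\,\mathrm{tr}(H_B-H_A)-\tfrac12|r_A-r_B|^2\big].\tag{4.11}
\]

Note that \(\langle\epsilon,r_A\rangle-s\,\mathrm{tr}H_A=\langle X_A,\hat h_A\rangle-(s-1)\sum\hat h_A\). Let \(D=H_B^*-H_A^*\), a nonrandom matrix with \(\|D\|\le1\). We have

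\[
|Dy|^2\le3|r_A-r_B|^2+3|r_A-H_A^*y|^2+3|r_B-H_B^*y|^2.
\]

By Lemma 4.2, the bracket in (4.11) is therefore at most

\[
2\langle\epsilon,Dy\rangle-2s\,\mathrm{tr}D-\tfrac16|Dy|^2+C\Omega^+.
\]

Since \(2\delta|\mathrm{tr}D|\le12n\delta^2+|D|^2/12\), it is at most \(\Psi_A+C\Omega^+\), where

\[
\Psi_A=\epsilon'Q\epsilon-\mathrm{tr}\,Q+b'\epsilon-\tfrac16|Dm|^2-\tfrac1{12}|D|^2,\qquad Q=2D-\tfrac16D^2,\quad b=(2I-\tfrac13D)Dm.
\]

Here \(\|Q\|\le3\), \(|Q|\le3|D|\) and \(|b|\le3|Dm|\). By (4.2), \(E\exp(c\Psi_A)\le1\). Thus \(E\max_A\Psi_A\le C\log N\), and this maximum is nonnegative because \(\Psi_B=0\). Finally, Lemma 4.2 gives \(|\epsilon-r_B|^2\le\ell_B(h_B^*)+C\Omega^+\). Taking expectations proves (2.5).

*Part b.* If \(\log2N>p\), the crude bounds at the start of the proof suffice. Otherwise, in each basis,

\[
\begin{aligned}
\ell(h^*)-\rho(h^*)&=\sum\big[(1-h^*)^2(\epsilon^2-1)-2h^*(1-h^*)\xi\epsilon\big],\\
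\hat\rho(h^*)-\rho(h^*)&=\langle V,h^{*2}\rangle+(s-1)\Big(n-2\sum h^*\Big).
\end{aligned}
\]

The last term is at most \(n\delta\) in absolute value. By (4.6), the two remaining sums have the form in (4.2), with \(\|Q\|\le1\) and \(2|Q|^2+|b|^2\le6n\). By (4.1), their largest absolute value over \(\mathcal A\) has expectation at most \(C(p\log2N)^{1/2}\).

Lemma 4.2 then shows that

\[
\Theta=\max_A\big[|\ell_A(\hat h_A)-\rho_A(h_A^*)|+|\hat\rho_A(\hat h_A)-\rho_A(h_A^*)|\big]
\]

has expectation at most \(C[\kappa+(p\log2N)^{1/2}+nE\delta]\). The smallest \(\hat\rho_A(\hat h_A)\) is within \(\Theta\) of the smallest \(\rho_A(h_A^*)\), and also within \(\Theta\) of the loss of the selected fit. This proves (2.6). \(\square\)

**4.2. Lower sets of a grid.** Let \(r_i\) now denote independent fair signs. For an \(a\times b\) grid, put \(w(a,b)=E\max_S\eta(S)\) and \(w_r(a,b)=E\max_Sr(S)\). Both are nondecreasing in \(a\) and \(b\).

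We need two comparisons for independent symmetric variables \(x_i\):

\[
\begin{aligned}
\min_iE|x_i|\ge t&\ \Longrightarrow\ E\max_Sx(S)\ge t\,E\max_Sr(S),\\
\max_iE\cosh x_i\le\cosh t&\ \Longrightarrow\ E\max_Sx(S)\le t\,E\max_Sr(S)+\log\#\mathcal S.
\end{aligned}\tag{4.12}
\]

For the first, condition on the signs and apply Jensen's inequality. Then note that the expectation of a convex function of \((t_ir_i)\) is convex and even in each \(t_i\), hence nondecreasing for \(t_i\ge0\).

For the second, use the soft maximum \(\log\sum_S\exp x(S)\), which exceeds the maximum by between 0 and \(\log\#\mathcal S\). As a function of \(x_i\), its even part is a constant plus \(\frac12\log[1+2q(1-q)(\cosh x_i-1)]\) for some \(q\in[0,1]\). This is concave and nondecreasing in \(\cosh x_i\). We may therefore replace each \(x_i\) in turn by \(tr_i\) without decreasing the expectation.

Next, for \(k\le a\le b\), split each side of the grid into \(k\) nearly equal intervals. Each resulting box has at most \(4ab/k^2\) cells. Let \(S^\circ\) be the union of the boxes contained in \(S\). The boundary of \(S\) cuts at most one box on each diagonal, and so fewer than \(2k\) boxes in all. There are at most \(4^k\) possible sets \(S^\circ\) and at most \(16^k\) possible families of cut boxes.

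For one such family, sum over its boxes the maximum of \(\eta\) over the lower sets of the box. This sum dominates \(\eta(S\setminus S^\circ)\) and has Lipschitz constant at most \((8ab/k)^{1/2}\). Gaussian concentration and (4.1) give

\[
E\max_S\eta(S\setminus S^\circ)\le2k\,w(\lceil a/k\rceil,\lceil b/k\rceil)+C\sqrt{ab}.\tag{4.13}
\]

**LEMMA 4.3.** *For \(a\le b\), \(w(a,b)\le C\sqrt{ab}\,\Lambda(a)\) and \(w_r(a,b)\ge c\sqrt{ab}\,\Lambda(a)\).*

*Proof.* Place \(j\) independent uniform points with independent fair signs in the unit square. Match as many plus points as possible to distinct minus points lying below and to the left. The upright matching theorem states that the expected number of unmatched points has order \(\sqrt j\,\Lambda(j)\) (Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989), Coffman and Shor (1991)). By Hall's theorem, this expectation is twice the expected largest sum of signs over a lower set of the square.

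Take \(j\) Poisson with mean \(a^2\), and divide the square into \(a^2\) equal cells. The sums \(x_i\) of signs in the cells are independent and symmetric, with a law that does not depend on \(a\) and has finite exponential moments. Restricting to lower sets of the grid loses at most the number of points in the cut cells. By (4.1), the largest such number has expectation at most \(Ca\). Hence

\[
ca\Lambda(a)-Ca\le E\max_Sx(S)\le Ca\Lambda(a).
\]

Since \(\log\#\mathcal S\le2a\), (4.12) gives \(w(a,a)\le Ca\Lambda(a)\) and \(w_r(a,a)\ge ca\Lambda(a)-Ca\). The cells on the antidiagonal can be chosen freely, so \(w_r(a,a)\ge a/2\). This settles the case \(a=b\).

For general \(b\), use boxes with \(k=a\). Then \(E\max_S\eta(S^\circ)\le(2b/a)^{1/2}w(a,a)\). Together with (4.13) and the random walk bound \(w(1,q)\le C\sqrt q\), this proves the upper bound. For the lower bound, restrict to unions of boxes and apply the first line of (4.12). Each box sum of signs has mean absolute value at least \(c(b/a)^{1/2}\). \(\square\)

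**PROOF OF THEOREM 3.1.** The quantity \(\Gamma\) is subadditive over unrelated parts and cannot decrease when order restrictions are dropped.

*Parts b and c.* Consider a part with \(q\) mutually comparable cells. For \(t>0\), let \(n_u\) count the cells with \(|g_i-u|<t\). Then

\[
\int_0^1n_u\,du\le2tq,\qquad d_u(S)\ge t\,[\#(S\triangle\{g>u\})-n_u].\tag{4.14}
\]

Lower sets are initial segments, and a standard Gaussian random walk with drift \(-t\) has expected maximum at most \(1/(2t)\). By (4.4), this part contributes at most \(1/t+2t^2q\) to \(\Gamma\). The choice \(t=q^{-1/3}\) gives \(3q^{1/3}\). Also \(K\le3\log p\), which proves part b. A part on which \(f\) is constant contributes at most \(1/2\) to \(\Gamma\) and \(\log2\) to \(K\), which proves part c.

*Part a.* Put \(a=p_1-1\) and \(b=p_2-1\). Using \((a,b)\) in (1.2) changes \(\gamma\) by at most a constant factor. We have

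\[
K=\log p+\log\binom{a+b}a\le Cp_1(p_2/p_1)^{1/3}\le C\gamma.
\]

The two chains contribute at most \(6b^{1/3}\) to \(\Gamma\). If \(b>a^3\), treating the rows of the interaction block separately bounds its contribution by \(3ab^{1/3}\).

If \(b\le a^3\), use boxes with \(k=\lceil(ab)^{1/4}\rceil\le a\). By (4.13) and Lemma 4.3,

\[
E\max_S\eta(S\setminus S^\circ)\le C\sqrt{ab}\,\Lambda(a^3/b).
\]

Inequality (4.14) remains valid on the grid, with \(q=ab\). Taking \(t=1/k\) gives

\[
k\,d_u(S)\ge\#(S^\circ\triangle\{g>u\})-n_u-8ab/k.
\]

Applying (4.1) with \(\lambda=2/k\) to the at most \(4^k\) sets \(S^\circ\) yields

\[
E\max_S[\eta(S^\circ)-d_u(S)]\le k^2+n_u/k+8ab/k^2.
\]

The integral of the right side over \(u\) is at most \(k^2+10ab/k^2\le C\sqrt{ab}\). Now use (4.4). \(\square\)

**4.3. Lower bounds.**

**PROOF OF THEOREM 2.2.** The upper bounds follow from Theorems 2.1 and 3.1, because \(E\delta^2=2/\nu\) and (4.6) bounds both risks by \(4\sigma^2\). For (2.8) with \(N=1\), use (2.5).

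The lower bounds are proved in four steps. The first two use only one basis, and so apply to every \(\mathcal A\). In them, \(\xi_{11}\) has an independent normal prior whose variance tends to infinity. Its Bayes risk tends to the risk that the oracle incurs in that cell, so the cell may be ignored.

*First step: the shrinkage matrix.* For \(g,f\in\mathcal F_{BM}\), put \(h_0=\frac12\sqrt{2-g}\) and \(h=\frac12\sqrt{2-f}\). Both are nondecreasing with values in \([1/2,1/\sqrt2]\). Give \(\xi\) the prior \(\xi=\tau\eta\), where \(1+\tau^2=1/h_0\).

The Bayes estimator is the candidate \((1-h_0)z\). Hence \(p\) times the average regret of any estimator is at least \(E\max_h[\rho(h_0)-\rho(h)]\). Direct calculation gives

\[
\rho(h_0)-\rho(h)=\tfrac14\langle\tau^2(\eta^2-1),f-g\rangle-\sum\frac{(h-h_0)^2}{h_0}\ge\tfrac14\langle\tau^2(\eta^2-1),f-g\rangle-\tfrac18|f-g|^2.
\]

Let \(r_i\) be the sign of \(\eta_i^2\) minus its median. Since \(\tau_i^2\ge\sqrt2-1\), we have \(E[\tau_i^2(\eta_i^2-1)\mid r_i]=t_ir_i\) with \(t_i\ge c\). The argument for the first line of (4.12) gives the lower bound

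\[
E\max_f\big[c\langle r,f-g\rangle-\tfrac18|f-g|^2\big].\tag{4.15}
\]

Put \(a=p_1-1\) and \(b=p_2-1\). Divide the interaction block into \(k_1\times k_2\) nearly equal boxes, and let \(k=k_1+k_2\). Set \(g=(k-i-j)/k\) on box \((i,j)\) and \(g=0\) on the two chains. For \(0<\lambda\le1\), adding \(\lambda/k\) on an arbitrary lower set of each box preserves bi-monotonicity. Thus (4.15) is at least

\[
\frac{c\lambda k_1k_2}k\,w_r(\lfloor a/k_1\rfloor,\lfloor b/k_2\rfloor)-\frac{\lambda^2ab}{8k^2}.
\]

If \(b\le a^3\), take \(k_1=k_2=\lfloor(ab)^{1/4}\rfloor\). Otherwise take \(k_1=a\) and \(k_2=\lfloor b^{1/3}\rfloor\). In both cases Lemma 4.3 bounds the expression below by \((c\lambda-C\lambda^2)\gamma\). A small absolute \(\lambda\) shows that the worst-case regret is at least \(c\gamma/p\), even for known variance.

*Second step: the variance.* Let \(t=1/(2\sqrt\nu)\), \(\sigma_0^2=1\) and \(\sigma_1^2=1+t\). Under hypothesis \(j\), let \(\sigma=\sigma_j\) and let the \(\xi_i\), \(i\in T\), be independent \(N(0,2-\sigma_j^2)\). Choose the prior variances of \(\xi_{11}\) so that \(z_{11}\) has the same law under both hypotheses. Then \(Y\) has the same law under both.

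The two laws of \(\hat\sigma^2\) have Kullback–Leibler divergence at most \(\nu t^2/4=1/16\). By Pinsker's inequality they share mass at least \(1/2\).

Under hypothesis \(j\), the Bayes estimator on \(T\) is the candidate \((1-\sigma_j^2/2)z\). The two unnormalized average regrets of any \(\hat\xi\) therefore sum to at least

\[
\sum_{j=0}^1E_j|\hat\xi-(1-\sigma_j^2/2)z|^2\ge\tfrac14E|tz/2|^2=nt^2/8.
\]

This gives the lower bound \(c/\nu\).

*Third step: the basis, for any estimator.* Let \(c_1>0\) be the Bayes risk for estimating a fair sign observed with standard normal noise. Put

\[
c_0=\min\{1/4,c_1/16\},\qquad d=\min\{\lfloor\log_2N\rfloor,\lfloor c_0p\rfloor\},\qquad k=\lceil d/(p_2-1)\rceil.
\]

Then \(k\le p_1-1\). In a fixed reference basis, choose \(d\) cells in the first \(k\) rows of the interaction block. Consider the \(2^d\) mean matrices having coefficients \(\pm1\) in these cells and zero elsewhere. Under the uniform prior, every estimator has average risk at least \(c_1d/p\).

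Each of these matrices has a row space of dimension at most \(k\), orthogonal to \(u_2\). For each, keep \(U_1\) and choose \(U_2\) so that the span of columns \(2,\ldots,k+1\) contains that row space. This defines a class of at most \(N\) annihilator pairs. In its own basis, each matrix is supported on the leading \(k\times k\) interaction block. Keeping just that block and cell \((1,1)\) gives

\[
pR^*\le1+k^2\le3+8c_0d.
\]

The worst-case regret for this class is thus at least \((c_1d/2-3)/p\). It is also at least \(c\gamma/p\ge c/p\) by the first step, and hence at least \(cd/p\). Together with the first two steps, this proves (2.7).

*Fourth step: the basis, for ASP.* By the first step, it remains to prove the lower bound \(c\min\{1,(p^{-1}\log N)^{1/2}\}\), and we may assume that \(N\ge2\) and that \(p\) is large. Put \(a=p_1-1\) and \(q=\lfloor(p_2-2)/2\rfloor\), so that \(aq\asymp p\).

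Fix \(U_1\). Choose a vector \(v_0\) and two \(p_2\times q\) matrices \(B_1,B_2\) such that \(u_2\), \(v_0\) and the columns of \(B_1,B_2\) are orthonormal. For an orthogonal \(q\times q\) matrix \(O\), let \(U_2(O)\) begin with \(u_2\), followed by the columns of \((B_1+B_2O)/\sqrt2\), followed by \(v_0\). Let \(\mathcal A\) correspond to matrices \(O_1,\ldots,O_{N'}\) chosen below.

Let \(M\) be \(\mu\) times the outer product of the last column of \(U_1\) with \(v_0\). In every basis, its only nonzero coefficient is \(\mu\), in the cell \(o=(p_1,q+2)\). The smallest lower set containing \(o\) is

\[
S=\{2,\ldots,p_1\}\times\{2,\ldots,q+2\},
\]

and \(pR^*\le1+\#S\).

Since \(s=1\), we have \((\hat h-1)(\hat h\hat\theta-1)=0\). Equations (4.3) and (4.5) then give, in every basis,

\[
\ell(\hat h)+\hat\rho(\hat h)=|\epsilon|^2-n+2\mu\hat h_oz_o.
\]

Fix the noise and let \(\mu\to\infty\). Eventually \(S\) is the unique nonempty lower set with the largest average of \(z^2\), so by (4.3) \(\hat\theta_o\) equals that average. Hence \(\mu\hat h_oz_o\to\#S\). In addition,

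\[
\hat\rho(\hat h)\le\hat\rho(1_{T\setminus S})=|\epsilon|^2-n+2\#S-\epsilon^2(S).
\]

The norm \(|\epsilon|\) does not depend on the basis, and ASP selects the basis with smallest \(\hat\rho(\hat h)\). The limit inferior of its loss on \(T\) is therefore at least \(\max_A\epsilon_A^2(S)\).

There are independent \(a\times q\) standard Gaussian matrices \(G_1,G_2\) such that \(\epsilon_A^2(S)\) equals \(\langle G_1,G_2O\rangle\) plus a variable that has mean \(\#S\) and does not depend on \(O\). By Fatou's lemma,

\[
p\,\sup_M[R(\hat M_{ASP})-R^*]\ge E\max_{j\le N'}\langle G_1,G_2O_j\rangle.\tag{4.16}
\]

For Haar-distributed \(O\in SO(q)\), a function that is 1-Lipschitz in the Frobenius norm exceeds its mean by \(t\) with probability at most \(\exp(-cqt^2)\), for \(q\ge3\) (Meckes (2019), Chapter 5). Apply this to \(q^{-1/2}\mathrm{tr}\,O\), which has mean zero. Every Frobenius ball of radius \(\sqrt q\) centered in \(SO(q)\) then has measure at most \(\exp(-cq^2)\).

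Since \(a\le2q+2\), a maximal packing supplies \(N'=\min\{N,\lfloor\exp(c_2aq)\rfloor\}\) matrices with \(|O_i-O_j|^2\ge q\), for a small absolute \(c_2\le1/512\). Because \(\|O_i-O_j\|\le2\), (4.2) with \(\lambda=-1/32\) gives

\[
P\big(|G_2(O_i-O_j)|^2\le aq/2\big)\le\exp(-aq/128).
\]

For large \(p\), all the matrices \(G_2O_j\) are therefore \((aq/2)^{1/2}\)-separated with probability at least \(1/2\). On that event, Sudakov's minoration bounds the conditional expectation in (4.16), given \(G_2\), below by \(c(aq\log N')^{1/2}\). Off that event, the conditional expectation is nonnegative. Since \(\log N'\asymp\min\{\log N,p\}\), this proves (2.8). \(\square\)

**REFERENCES**

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30–59.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th International Conference on Machine Learning.*

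Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

Beran, R. (n.d.). Adaptively denoising discrete two-way layouts. Manuscript, University of California, Davis.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

Beran, R. and Dümbgen, L. (2010). Least squares and shrinkage estimation under bimonotonicity constraints. *Statist. Comput.* **20**, 177–189.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10**, 247–282.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

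Coffman, E. G. and Shor, P. W. (1991). A simple proof of the \(O(\sqrt n\log^{3/4}n)\) upright matching bound. *SIAM J. Discrete Math.* **4**, 48–57.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40**, 1878–1905.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* **48**, 3672–3698.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9**, 161–187.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory.*

Ma, Z., Foster, D. and Stine, R. (2015). Adaptive monotone shrinkage for regression. arXiv:1505.01743.

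Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188–197.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* **307**, 109–125.

Rigollet, P. and Tsybakov, A. B. (2012). Sparse estimation by exponential weighting. *Statist. Sci.* **27**, 558–575.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6**, 179–200.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114**, 697–712.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128**, 3043–3046.
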